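# The sample size needed to detect an increase in a high-dimensional covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** Random integration tests gain power when two covariance matrices differ by disturbances of one sign. We determine how many observations such differences require. Consider two normal populations with covariance matrices $\Sigma$ and $\Sigma+\Delta$, where $\Delta$ is positive semidefinite and the orientation of the pair is unknown. We give an explicit formula for the smallest common sample size at which some test detects the difference. The formula is exact up to constants that depend only on the error probability. It holds for every such pair in every dimension, with no condition on the spectrum of $\Sigma$ or on the rank and eigenvectors of $\Delta$. It is attained by a random integration whose weight is computed from a pilot sample and tuned to the spectral quantities in the formula. The formula shows that the trace statistic is optimal when the stable rank of $\Sigma$ is large relative to the required sample size, and that it can lose an arbitrarily large factor otherwise.

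*Key words and phrases:* Covariance matrix, Gram matrix, high-dimensional data, instance optimality, random integration.

## 1. Introduction

One population often has all the variation of another, together with some of its own. A disease may activate new pathways, a second laboratory may add measurement noise, or a market may acquire a new risk factor. In each case the covariance matrix increases in the positive semidefinite order.

Given independent samples of size $n$ from $N_p(0,\Sigma_1)$ and $N_p(0,\Sigma_2)$, we consider

$$H_0:\Sigma_1=\Sigma_2\qquad vs\qquad H_1:\Sigma_1=\Sigma,\quad \Sigma_2=\Sigma+\Delta,\quad \Delta\succeq0,\quad \Delta\ne0. \tag{1.1}$$

Unknown means can be removed by differencing pairs of observations, at the cost of a factor two in $n$.

Li and Chen (2012) based their test on $\operatorname{tr}\Delta^2$. Wu and Li (2015) found that random projections do better when $\Delta$ is close to definite. Jiang et al. (2023) integrated $(\alpha^\top\Delta\alpha)^2$ against the standard normal density and obtained the criterion $(\operatorname{tr}\Delta)^2+2\operatorname{tr}\Delta^2$, whose first term accumulates many small disturbances of one sign. They asked whether other weights would be better in other settings. Ding, Hu and Wang (2023) used spectral statistics, and Shu and Zhu (2026) transformed the data before comparing covariances. These papers study the power of particular procedures.

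Results on the best possible power cover narrower settings. Cai and Ma (2013), Onatski, Moreira and Hallin (2013) and Hansen, Ploberger and Tong (2026) treat a known or spherical null covariance. Johnstone and Onatski (2020) treat rank-one alternatives in models where invariance removes the nuisance covariance. Dobriban (2017) allows a general limiting spectrum and optimizes over linear spectral statistics. Brennan, Bresler and Huang (2022) compare an anisotropic Gram matrix with a Gaussian matrix, in a regime where the effective dimension exceeds $n^3$. For a general $\Sigma$, we know of no earlier matching upper and lower bounds for (1.1), even when $\Delta$ is a multiple of the identity.

We find the required sample size separately for each pair $(\Sigma,\Delta)$. This formulation follows the instance-by-instance theory for discrete distributions (Acharya et al., 2012; Valiant and Valiant, 2017). The answer has three features.

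1. It is an explicit formula, with no logarithmic gap between the bounds.
2. It needs no relation between $p$ and $n$. The matrix $\Sigma$ may be singular or have any number of spikes, and it need not commute with $\Delta$.
3. It is attained by a random integration with a data-dependent weight, tailored to the pair.

Section 2 states the results and works out three cases. Section 3 discusses their scope. The proofs follow in the Supplementary Material.

## 2. Methodology and main results

Fix $\theta\in(0,1/2)$. Let $n^*(\Sigma,\Delta)$ be the smallest $n$ for which some test satisfies both of the following requirements:

- It rejects with probability at most $\theta$ whenever $\Sigma_1=\Sigma_2$.
- It rejects with probability at least $1-\theta$ at $(O\Sigma O^\top,O(\Sigma+\Delta)O^\top)$, for every orthogonal matrix $O$.

The test may depend on $(\Sigma,\Delta)$, but not on $O$. Thus $n^*$ is a lower bound for every orthogonally invariant test, including those of Li and Chen (2012) and Jiang et al. (2023).

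Let $\lambda_1\ge\dots\ge\lambda_p\ge0$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $v_j$, and put $\delta_j=v_j^\top\Delta v_j$. For $t>0$ and $x\ge0$, define

$$\eta_t(x)=\inf\Big\{\eta>0:\ \sum_{j=1}^p\frac{\lambda_j^2}{(|\lambda_j-x|+\eta)^2}\le t\Big\} \tag{2.1}$$

and

$$J_t=\sum_{i,j=1}^p\frac{\delta_i\delta_j}{d_{ij}^2},\qquad d_{ij}=|\lambda_i-\lambda_j|+\eta_t(\lambda_i)+\eta_t(\lambda_j). \tag{2.2}$$

Here $0/0=0$ and $a/0=\infty$ for $a>0$. The quantity $J_t$ does not depend on the choice of eigenvectors, and it increases to infinity with $t$. Put

$$n^\circ(\Sigma,\Delta)=\min\{t\in\{1,2,\dots\}:J_t\ge1\}.$$

**Theorem 1.** *There are constants $c_\theta,C_\theta>0$, depending only on $\theta$, such that for all $p$, all $\Sigma\succeq0$ and all nonzero $\Delta\succeq0$,*

$$c_\theta\,n^\circ(\Sigma,\Delta)\le n^*(\Sigma,\Delta)\le C_\theta\,n^\circ(\Sigma,\Delta).$$

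**Remark 1.** One may read $\eta_t(x)$ as the width of the spectral window around $x$ within which $t$ observations cannot separate eigenvectors. Each window contributes the squared ratio of the trace of $\Delta$ in the window to its width. Definition (2.1) is a Lipschitz variant of the boundary functions of Silverstein and Choi (1995) and Biane (1997). The off-diagonal entries $v_i^\top\Delta v_j$ do not affect the order of $n^*$.

### 2.1 Finite-sample properties

Throughout, $C$ denotes an absolute constant whose value may change. The lower bound concerns the Gram matrix of the $2n$ observations, which is the maximal invariant.

**Theorem 2.** *Let $L\ge1$ and suppose that $J_{2Ln}\le1$. Then the laws of the Gram matrix under $(\Sigma,\Sigma)$ and $(\Sigma,\Sigma+\Delta)$ are within total variation distance $CL^{-1/4}$.*

For the upper bound, note that

$$\operatorname{tr}(B\Delta)=\int\alpha^\top\Delta\alpha\;w(d\alpha)$$

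when $w=N(0,B)$. An indefinite $B$ corresponds to the difference of two normal weights. The trace term of Jiang et al. (2023) comes from $B=I$. We choose $B$ from the data.

For $a>0$, let

$$\sigma(a)=\inf\Big\{\sigma>0:\sum_j\min(1,\lambda_j^2/\sigma^2)\le a\Big\}.$$

The sum equals $a$ at $\sigma(a)$ when $\sigma(a)>0$, and at most $a$ eigenvalues exceed $\sigma(a)$. Since $\eta_a$ is 1-Lipschitz and $\eta_a(0)\le\sigma(a)$,

$$\eta_a(x)\le\sigma(a)+x. \tag{2.3}$$

Let $t\ge1$ be an integer. Let $X$ be the $n_0\times p$ matrix of a pilot sample from $N(0,\Sigma)$, with $n_0=L_1t$. Put

$$G=XX^\top,\qquad \sigma=\sigma(5t),\qquad H=\{j:\lambda_j>\sigma\},\qquad \tau=\sum_{j\notin H}\lambda_j.$$

The first weight targets the small eigenvalues:

$$B_0=I_p-X^\top\{G+(C_1n_0\sigma-\tau)I\}^{-1}X. \tag{2.4}$$

We use the Moore–Penrose inverse if necessary. The second weight targets the large eigenvalues. For $i\in H$, let

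$$\omega_i=\lambda_i+\sqrt{-1}\,\eta_{5t}(\lambda_i),\qquad \zeta(\omega)=n_0\omega+\sum_j\frac{\omega\lambda_j}{\omega-\lambda_j},\qquad Q_i=\{G-\zeta(\omega_i)I\}^{-1}.$$

Let $\chi_i$ be the indicator of the event $\{\operatorname{Im}\operatorname{tr}Q_i\le2\operatorname{Im}\omega_i/|\omega_i|^2\}$, and set

$$B_1=\sum_{i\in H}\frac{\delta_i\chi_i}{\lambda_i\operatorname{Im}\omega_i}\,X^\top(\operatorname{Im}Q_i)X. \tag{2.5}$$

Both matrices are orthogonally equivariant. They depend on the pair only through the numbers $\lambda_j$ and $\delta_j$. Write $\|B\|_A=\|A^{1/2}BA^{1/2}\|_F$.

**Theorem 3.** *There are absolute constants $L_1,C_1,C$ with the following property. If $J_t\ge1$, then one of the choices $B=B_0$, $B=B_1$, determined by $(\Sigma,\Delta)$, satisfies*

$$\operatorname{tr}(B\Delta)>0,\qquad \|B\|_\Sigma+\|B\|_{\Sigma+\Delta}\le C\sqrt t\,\operatorname{tr}(B\Delta) \tag{2.6}$$

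*with probability at least $1/24$.*

The test statistic is $\operatorname{tr}\{B(S_2-S_1)\}$, where $S_1$ and $S_2$ are second-moment matrices of fresh samples of equal size. It is symmetric about zero under $H_0$. We therefore calibrate it by the signs of a bounded number of independent copies, as described in Section S3.

In the three cases below, $\asymp$ means equality up to constants depending only on $\theta$.

**Case I: a flat spectrum.** Let $\Sigma\ne0$ and $n_{\rm tr}=\operatorname{tr}\Sigma^2/(\operatorname{tr}\Delta)^2$. By Chebyshev's inequality, the weight $B=I$ succeeds with a constant multiple of $1+n_{\rm tr}$ observations.

**Corollary 1.** *If $\operatorname{tr}\Sigma^2/\lambda_1^2\ge32(1+n_{\rm tr})$, then $n^*\asymp1+n_{\rm tr}$.*

In this regime no invariant test improves on the trace by more than a constant factor.

**Case II: one eigenvalue increases.** Let $\Delta=hv_iv_i^\top$, with $h>0$ and any index $i$.

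**Corollary 2.** *For every $\Sigma$,*

$$n^*\asymp1+\sum_j\frac{\lambda_j^2}{(|\lambda_j-\lambda_i|+h)^2}.$$

For $i=1$, this has the form of the threshold at which a sample eigenvalue leaves the bulk (Bai and Yao, 2012). The corollary shows that it governs all invariant tests, at every position in the spectrum.

**Case III: added noise in a factor model.** Let $k\le p/2$ eigenvalues of $\Sigma$ be at least 2, let the others equal 1, and let $\Delta=hI$.

**Corollary 3.** *We have $n^*\le C_\theta\{1+k+1/(ph^2)\}$, whatever the sizes of the $k$ large eigenvalues.*

In contrast, $n_{\rm tr}$ is unbounded in those eigenvalues. With one factor of size $p$, it exceeds $1/(ph^2)$ by a factor of at least $p$.

## 3. Discussion

For ordered normal alternatives, Theorem 1 settles, up to constants, how much can be gained by changing the weight. It also shows that no other invariant procedure gains more.

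The result has three limitations. First, the attaining test is tailored to the pair, and we do not claim that one test attains $n^\circ$ for all pairs. Second, the formula is proved only for $\Delta\succeq0$, or for $\Delta\preceq0$ after exchanging the samples. Third, the power guarantee assumes normality, although the lower bound applies to any model containing the normal laws. We have not optimized the constants or studied the procedure numerically.

## Supplementary Material

For tensors, $\|\cdot\|$ is the Euclidean norm. For matrices, we write $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$.

### S1. Proof of Theorem 2

We may assume that $L$ exceeds a large absolute constant. Replacing $\Sigma$ by $\Sigma+\epsilon I$ does not increase $J_t$, and total variation is lower semicontinuous under weak convergence. We may therefore assume that $\Sigma$ is diagonal and positive definite.

In this section, put

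$$N=2n,\quad t=LN,\quad \sigma=\sigma(t/8),\quad H=\{j:\lambda_j>2\sigma\},\quad T=H^c.$$

Under the null, the $N\times p$ data matrix $X$ has independent $N(0,\lambda_jI_N)$ columns. Under the alternative it is $X+M$, where $M$ is independent of $X$ and has $n$ zero rows and $n$ independent $N(0,\Delta)$ rows. Until Step 5, $M$ is deterministic. Its columns are $m_j$, and $M_H$ and $M_T$ retain only the columns in $H$ and $T$.

For a vector $a\ge0$, let $J(a)=\sum_{i,j}a_ia_j/d_{ij}^2$. By (2.3), $d_{ij}\le8\sigma$ on $T\times T$. Hence

$$\Big(\sum_{i\in T}a_i\Big)^2\le64\sigma^2J(a). \tag{S.1}$$

#### Step 1. Setting aside independent noise

Divide the ordered columns into consecutive blocks of size $42N$ and an incomplete last block. For a full block $b$, let $\mu_b$ be half the minimum of $\sigma$ and the smallest eigenvalue in $b$. Write $X=\tilde X+Z$ with independent Gaussian summands. Here $Z$ has independent $N(0,\mu_b)$ entries in block $b$ and vanishes on the incomplete block. Column $j$ of $\tilde X$ has variance at least $\lambda_j/2$.

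Choose a block-diagonal orthogonal projection $P$ whose range contains the rows of $\tilde X+M$. Take it to have rank $2N$ in each full block and to be the identity on the incomplete block. Then

$$(X+M)(X+M)^\top=(\tilde X+M+ZP)(\tilde X+M+ZP)^\top+Z(I-P)Z^\top.$$

The two terms are independent. Let $\rho_M$ be the law of the first. The second has the law of $G_1+G_2$, where $G_1$ and $G_2$ are independent copies of $\sum_b\mu_bW_b$, and the $W_b$ are independent standard $N\times N$ Wishart matrices with $20N$ degrees of freedom.

Write $G_2=\sum_{l\in\mathcal R}y_ly_l^\top$ with independent $y_l\sim N(0,\mu_lI_N)$, and put

$$s=\sum_{l\in\mathcal R}\mu_l^2,\qquad \nu=\sqrt{s/N}.$$

If $\sigma>0$, comparing each block with the next gives

$$\tfrac{20}{168}(t/8-42N)\sigma^2\le s\le t\sigma^2/8.$$

Thus $s\asymp t\sigma^2$ and $\nu\asymp\sqrt L\,\sigma$, with absolute constants. If $\sigma=0$, then $Z=0$, the set $T$ is empty, and Step 4 is not needed.

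We use two properties of $\rho_M$. First, given $\tilde X+M$, the conditional law of the first term does not depend on the choice of $P$. So for bounded $F$,

$$\int F\,d\rho_M=E\Phi(\tilde X+M)\quad\text{for some }\Phi\text{ with }\sup\|\Phi\|\le\sup\|F\|. \tag{S.2}$$

In particular, the left side is an entire function of $M$. Second, the Gaussian Laplace transform gives, for $\Theta\succeq0$,

$$\int e^{-\operatorname{tr}(\Theta G)/2}\rho_M(dG)=c(\Theta)\exp\Big\{-\frac12\sum_jm_j^\top R(\lambda_j)m_j\Big\},\qquad R(\lambda)=\Theta(I+\lambda\Theta)^{-1}. \tag{S.3}$$

Hence $\rho_M$ is even in each column of $M$.

#### Step 2. Three tools

Let $\nabla_j$ be the gradient in the mean of column $j$. Put $U_j=\nabla_j\nabla_j^\top$ and $\nabla^\kappa=\bigotimes_j\nabla_j^{\otimes\kappa_j}$.

Suppose that $\psi(M)=E\Phi(Y+M)$, where $Y$ has independent $N(0,w_jI)$ columns. Parseval's identity for Hermite polynomials gives

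$$\sum_\kappa\frac{w^\kappa}{\kappa!}\|\nabla^\kappa\psi(0)\|^2\le\sup\|\Phi\|^2. \tag{S.4}$$

In the next lemma, $\psi$ is the expectation of a bounded function under $\rho_M$, or under its convolution with $G_1+G_2$. In the latter case we also allow means on the columns $y_l$, and write $\lambda_l=\mu_l$ for them.

**Lemma 1.** *Let $i\ne l$, and let $\mathcal Q$ be a polynomial in the gradients that does not involve $\nabla_l$. At any point where columns $i$ and $l$ have mean zero,*

$$\nabla_i\mathcal Q\psi=U_l\frac{\partial\mathcal Q}{\partial\nabla_i}\psi+(\lambda_i-\lambda_l)U_l\nabla_i\mathcal Q\psi.$$

*Proof.* By (S.2), both sides are integrals against finite signed measures on the positive semidefinite cone. It is enough to compare Laplace transforms. On (S.3), $U_l$ acts as $-R(\lambda_l)$, and $\nabla_i\mathcal Q$ acts as $-R(\lambda_i)\,\partial\mathcal Q/\partial\nabla_i$. The claim reduces to

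$$R(\lambda_i)=R(\lambda_l)-(\lambda_i-\lambda_l)R(\lambda_l)R(\lambda_i).\qquad\square$$

This is an identity of Schwinger–Dyson type; compare Collins, Guionnet and Maurel-Segala (2009).

**Lemma 2.** *Let $\mathcal C_1,\dots,\mathcal C_k$ contract one fixed $\mathbb R^N$-index of a tensor $b$ with $k$ distinct other indices. Then $\sum_l\|\mathcal C_lb\|^2\le(N+k-1)\|b\|^2$.*

*Proof.* We have $\mathcal C_l\mathcal C_l^*=NI$, and $\mathcal C_l\mathcal C_{l'}^*$ permutes indices when $l\ne l'$. The block matrix $(\mathcal C_l\mathcal C_{l'}^*)$ therefore has norm at most $N+k-1$. $\square$

#### Step 3. The large eigenvalues

Let $F$ take values in a Euclidean space, with $\sup\|F\|\le1$. Put

$$\psi(M)=\int F\,d\rho_M,\qquad c(\kappa)=\frac{\nabla^{2\kappa}\psi(0)}{\prod_j(2\kappa_j-1)!!}.$$

For a tuple $\mathbf i=(i_1,\dots,i_q)$, let $[\mathbf i]$ be its vector of multiplicities, $a_{\mathbf i}=\prod_ra_{i_r}$, and $m_{\mathbf i}^{\otimes2}=\bigotimes_rm_{i_r}^{\otimes2}$. With tensor indices ordered consistently, Taylor's formula reads

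$$\psi(M_H)=\sum_{q\ge0}\frac1{2^qq!}\sum_{\mathbf i\in H^q}\langle c([\mathbf i]),m_{\mathbf i}^{\otimes2}\rangle. \tag{S.5}$$

**Lemma 3.** *For every $a\ge0$ and $q\ge1$,*

$$\sum_{\mathbf i\in H^q}a_{\mathbf i}\|c([\mathbf i])\|\le\{CqJ(a)/t\}^{q/2}.$$

*Proof.* Throughout, $i$ ranges over the indices in $H$ with $a_i>0$.

*Weights.* Let $f_i(l)=|\lambda_l-\lambda_i|+\eta_t(\lambda_i)$, so that $\sum_l\lambda_l^2/f_i(l)^2=t$. Put

$$\beta_{il}=\frac{\lambda_l^2}{tf_i(l)^2}\,1\{\lambda_i/2\le\lambda_l\le2\lambda_i\}.$$

Each omitted term $\lambda_l^2/f_i(l)^2$ is at most $4\min(1,\lambda_l^2/\sigma^2)$, so $\sum_l\beta_{il}\ge1/2$. The weights are supported on $H_0=\{l:\lambda_l>\sigma\}$, and $|H_0|\le t/8$. Define

$$u_i=a_i/\lambda_i,\qquad K_l=\sum_iu_i\beta_{il},\qquad k_i=\sum_l\beta_{il}K_l.$$

Since $f_i(l)+f_j(l)\ge d_{ij}$, we have $f_i^{-2}f_j^{-2}\le2(f_i^{-2}+f_j^{-2})/d_{ij}^2$. Also $K_l\le(2\lambda_l/t)\sum_ia_i/f_i(l)^2$. Therefore

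$$\sum_iu_ik_i=\sum_lK_l^2\le16J(a)/t. \tag{S.6}$$

Say that a set $S$ *blocks* $i$ if $\sum_{l\in S}\beta_{il}>1/4$. In that case Cauchy–Schwarz gives $1/k_i\le16\sum_{l\in S}\beta_{il}/K_l$. Hence

$$\sum_{i\text{ blocked by }S}u_i/k_i\le16|S|. \tag{S.7}$$

*A recursion.* Put $\hat c(\kappa)=\lambda^\kappa c(\kappa)$ and

$$A(q,m)=\sum_{\mathbf i}\ \sum_{|\alpha|=m}\ \prod_{r=1}^q\frac{u_{i_r}}{k_{i_r}}\ \|\hat c(\alpha+[\mathbf i])\|^2,$$

where $\mathbf i$ has length $q$ and $\alpha$ is a multi-index. By (S.2), (S.4) and $(2k)!\le2^k\{(2k-1)!!\}^2$, we have $A(0,m)\le8^m$.

For $q\ge1$, consider one term. Let $\kappa=\alpha+[\mathbf i]$, $i=i_1$ and $S=\operatorname{supp}\kappa$.

If $S$ blocks $i$, move $i$ from the tuple into $\alpha$. This leaves $\kappa$ unchanged. By (S.7), such terms total at most $16(q+m)A(q-1,m+1)$. Since $H_0$ blocks every $i$, the same argument applied to all terms gives

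$$A(q,m)\le2tA(q-1,m+1). \tag{S.8}$$

Suppose that $S$ does not block $i$, and take $l\notin S$. In Lemma 1, the derivative $\partial\mathcal Q/\partial\nabla_i$ produces $2\kappa_i-1$ terms, which the double factorial in $c$ absorbs. Thus

$$\|\hat c(\kappa)\|\le\frac{\lambda_i}{\lambda_l}\|\hat c(\kappa-e_i+e_l)\|+\frac{|\lambda_i-\lambda_l|}{\lambda_l}\|\mathcal C_{il}\hat c(\kappa+e_l)\|.$$

Here $\mathcal C_{il}$ contracts a fixed index belonging to column $i$ with one belonging to column $l$. Average over $l\notin S$ with probabilities proportional to $\beta_{il}$. These probabilities are at most $4\beta_{il}$, so Cauchy–Schwarz gives

$$\|\hat c(\kappa)\|^2\le128k_i\sum_{l\notin S}\frac{\beta_{il}}{K_l}\|\hat c(\kappa-e_i+e_l)\|^2+\frac8t\sum_{l\notin S}\|\mathcal C_{il}\hat c(\kappa+e_l)\|^2.$$

Insert this in $A(q,m)$ and regroup by $\alpha+e_l$, which leaves at most $m+1$ choices of $l$. In the first sum use $\sum_iu_i\beta_{il}/K_l=1$. In the second use Lemma 2. Adding the blocked terms, we obtain

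$$A(q,m)\le144(q+m)A(q-1,m+1)+\frac{8(N+m)}tA(q,m+1). \tag{S.9}$$

*Solving the recursion.* We claim that $A(q,m)\le8^m\{C_0(q+m)\}^q$ with $C_0=32000$. Use induction on $q$. For $m\ge t/2000$, the claim follows from (S.8). For smaller $m$, use (S.9) and downward induction on $m$. Since $N\le t/2000$ and $(q+m+1)^q\le e(q+m)^q$, each term in (S.9) is at most half the claimed bound.

Finally, Cauchy–Schwarz bounds the sum in the lemma by $(\sum_iu_ik_i)^{q/2}A(q,0)^{1/2}$. Apply (S.6). $\square$

#### Step 4. The small eigenvalues

Here $F$ is real with $|F|\le1$. Put $\tilde F(G)=EF(G+G_1)$ and

$$\psi(M;G_2)=\int\tilde F(G+G_2)\rho_M(dG).$$

**Lemma 4.** *Suppose that $\|M_T\|_F^2\le N\nu$ and $1\le k\le2N$. The $k$th derivative of $\psi(M;G_2)$ in the columns $T$ has multilinear norm at most $(C\sqrt{N/\nu})^k$, with respect to $\|\cdot\|_F$.*

*Proof.* Polarization costs at most a factor $e^k$, so it suffices to bound directional derivatives. We use two published facts.

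- If $W$ is a standard $N\times N$ Wishart matrix with $20N$ degrees of freedom, then $P(\|W^{-1}\|_{\rm op}>Cx^2/N)\le x^{-19N}$ for $x\ge1$ (Halko, Martinsson and Tropp, 2011, Proposition 10.4). Hence $E\|W^{-1}\|_{\rm op}^r\le(C/N)^r$ for $r\le6N$.
- A Sobolev function $h$ of a standard Gaussian vector satisfies $\|h-Eh\|_{L^r}\le C\sqrt r\,\big\|\,\|\nabla h\|\,\big\|_{L^r}$ for $r\ge1$ (Pisier, 1986).

We first bound the derivatives of $\tilde F$. Let $A$ be symmetric with $\|A\|_F=1$, and put $A_b=\mu_bA/\sum_{b'}\mu_{b'}^2$. Then $\sum_b\mu_bA_b=A$ and $\sum_b\|A_b\|_F^2=20N/s$. The Wishart density $f$ is proportional to $(\det W)^ae^{-\operatorname{tr}W/2}$, with $a=(19N-1)/2$. For $r\le2N$,

$$\partial_A^r\tilde F(G)=E\{F(G+G_1)\varphi^{(r)}(0)\},\qquad\varphi(z)=\prod_b\frac{f(W_b-zA_b)}{f(W_b)}.$$

Put

$$\ell=\sum_b\operatorname{tr}\{A_b(I/2-aW_b^{-1})\},\qquad V=a\sum_b\|W_b^{-1}\|_{\rm op}^2\|A_b\|_F^2.$$

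On the complex disc $|z|^2V\le a/4$, the function $\varphi$ is analytic and $|\log\varphi(z)-z\ell|\le|z|^2V$. Cauchy's estimate on the circle $|z|=r/(|\ell|+\sqrt{rV})$ gives

$$|\varphi^{(r)}(0)|\le e^{2r}(|\ell|+\sqrt{rV})^r.$$

The first fact gives $\|V\|_{L^r}\le C/s$. Also $E\ell=0$, and the squared gradient of $\ell$ in the underlying Gaussian entries is at most $4a^2\sum_b\|W_b^{-1}\|_{\rm op}^3\|A_b\|_F^2$. The two facts then give $\|\ell\|_{L^r}\le C\sqrt{r/s}$. So the $r$th derivative of $\tilde F$ has norm at most $(C/\nu)^r$.

Now let $M_1$ be supported on $T$, with $\|M_1\|_F=1$. Choose $P$ in Step 1 so that its range also contains the rows of $M_1$. Replacing $M$ by $M+xM_1$ then changes the matrix with law $\rho_M$ by

$$x\{(X+M)M_1^\top+M_1(X+M)^\top\}+x^2M_1M_1^\top.$$

By Gaussian concentration, the $L^k$ norm of $\|(X+M)M_1^\top\|_F$ is at most $C\sqrt{N\sigma}+\sqrt{N\nu}\le C\sqrt{N\nu}$. The chain rule bounds the $k$th derivative in $x$ by

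$$\sum_{j\le k/2}\frac{k!}{j!(k-2j)!}(C/\nu)^{k-j}(N\nu)^{k/2-j}\le(C\sqrt{N/\nu})^k.\qquad\square$$

**Lemma 5.** *There are functions $F_{\mathbf i}$, for $\mathbf i\in T^q$ and $0\le q<N$, with values in $(\mathbb R^N)^{\otimes2q}$ and the following properties. They do not depend on $M$, they satisfy $\sup\|F_{\mathbf i}\|\le(Cq/s)^{q/2}$ for $q\ge1$, and $F_\emptyset(G)=EF(G+G_1+G_2)$. Whenever $\|M_T\|_F^2\le N\nu$,*

$$\Big|EF\{(X+M)(X+M)^\top\}-\sum_{q<N}\frac1{2^qq!}\sum_{\mathbf i\in T^q}\Big\langle\int F_{\mathbf i}\,d\rho_{M_H},\,m_{\mathbf i}^{\otimes2}\Big\rangle\Big|\le\Big(\frac C{\sqrt L}\Big)^N+\Big(\frac{C\|M_T\|_F^2}{N\nu}\Big)^N.$$

*Proof.* Let $\psi=E\psi(\cdot\,;G_2)$ and $D=\sum_{i\in T}m_i^\top\nabla_i$. Expand $\psi(M_H+xM_T)$ in $x$. Odd terms vanish. By Lemma 4, the remainder of order $2N$ is at most the last term in the lemma. It remains to treat $\sum_{q<N}D^{2q}\psi(M_H)/(2q)!$.

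*Expansion into chains.* Let $\mathcal V$ be a matrix product of operators $U_{l'}$ with $l'\in\mathcal R\setminus\{l\}$. Acting on $\psi$ at $M_H$, Lemma 1 gives

$$m_i^\top\mathcal V\nabla_iD^r=r\,(m_i^\top\mathcal VU_lm_i)D^{r-1}+(\lambda_i-\mu_l)\,m_i^\top\mathcal VU_l\nabla_iD^r. \tag{S.10}$$

We say that the first term *closes* the chain $\mathcal VU_l$ and the second *extends* it. Fix distinct $l_1,\dots,l_{2N}\in\mathcal R$. Start from $D^{2q}=\sum_im_i^\top\nabla_iD^{2q-1}$ and apply (S.10) repeatedly, using $l_k$ at the $k$th application. After a chain closes, start a new one from a remaining factor $D$.

Stop a branch when $q$ chains have closed, in which case it is *complete*, or after $2N$ applications. Complete branches carry the factor $(2q-1)!!=(2q)!/(2^qq!)$.

Average this identity over $l_1,\dots,l_{2N}$, drawn without replacement with probabilities proportional to $\mu_l^2$. The probability of an initial segment $\mathbf l=(l_1,\dots,l_k)$ is at most $\prod_r(2\mu_{l_r}^2/s)$.

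*A bound for one branch.* Consider a branch with $k$ applications and $j$ closed chains. Apart from its integer factor and the vectors $m_i$, it consists of $k-j$ coefficients of modulus at most $2\sigma$ and a tensor $\mathcal Cb(\mathbf l)$. Here

$$b(\mathbf l)=U_{l_1}\otimes\dots\otimes U_{l_k}\,Eg(G_2)$$

for a bounded function $g$, and $\mathcal C$ consists of $k-j$ contractions. In a complete branch $g$ is scalar. In an incomplete one, $g=(\nabla_iD^{2(q-j)-1}\psi(M_H;\cdot))_{i\in T}$.

Fix the set $\{l_1,\dots,l_k\}$ and sum $\|\mathcal Cb(\mathbf l)\|^2$ over its orderings. Build each closed chain from its first member, and build the open chain backwards from the index of $\nabla_i$. The first member of a closed chain has at most $k$ choices. Every other choice is a contraction with an index already specified, and costs a factor $N+k\le3N$ by Lemma 2. Summing over the sets by (S.4) gives

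$$\sum_{\mathbf l}\prod_r\mu_{l_r}^2\,\|\mathcal Cb(\mathbf l)\|^2\le2^kk^j(3N)^{k-j}\sup\|g\|^2.$$

By Cauchy–Schwarz, the averaged tensor, including its $k-j$ coefficients, has norm at most

$$(8k/s)^{j/2}\varrho^{k-j}\sup\|g\|,\qquad\varrho=2\sigma\sqrt{24N/s}\le C/\sqrt L. \tag{S.11}$$

*Complete branches.* Define $F_{\mathbf i}(G)$ as the sum of the averaged tensors of the complete branches with columns $\mathbf i$, taking $g=\tilde F(G+\cdot)$. There are at most $2^k$ such branches of length $k$, and $k^q\le q^qe^k$. Hence

$$\|F_{\mathbf i}(G)\|\le\sum_{k\ge q}2^k(8k/s)^{q/2}\varrho^{k-q}\le(Cq/s)^{q/2}.$$

These branches give the sum in the lemma.

*Incomplete branches.* For each $q$ there are at most $4^N$ patterns, with $k=2N$ and $j<q<N$. Their factors are bounded as follows.

- The integer factor is at most $(2N)^j$.
- The vectors in the closed chains contribute at most $\|M_T\|_F^{2j}\le(N\nu)^j$.
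- The open chain contributes $\|M_T\|_F\sup\|g\|\le(CN)^{2(q-j)}$, by Lemma 4.

By (S.11), each pattern is at most $(CN)^{2q}\varrho^N$. The total is at most

$$(4\varrho)^N\sum_q\frac{(CN)^{2q}}{(2q)!}\le(C/\sqrt L)^N.\qquad\square$$

#### Step 5. Averaging over the disturbance

Now let $M$ be random. Put $a_i=\|m_i\|^2$ and $\mathcal E=\{J(a)\le\sqrt L\,N^2\}$. Since $Ea_ia_j\le N^2\delta_i\delta_j$ and $J(\delta)\le1$, we have $P(\mathcal E^c)\le L^{-1/2}$. On $\mathcal E$, (S.1) gives $\|M_T\|_F^2\le CL^{-1/4}N\nu$. The error in Lemma 5 is therefore at most $CL^{-1/4}$.

Expand each $\int F_{\mathbf i}\,d\rho_{M_H}$ by (S.5). Let $Y_{q,q'}$ be the resulting term with $q$ indices in $H$ and $q'$ in $T$, and put $j=q+q'$. The term $Y_{0,0}$ is the null expectation of $F$.

For $j>N$, Lemmas 3 and 5 and (S.1) give, on $\mathcal E$,

$$|Y_{q,q'}|\le\frac{q^{q/2}q'^{\,q'/2}}{q!\,q'!}\Big\{\frac{CJ(a)}t\Big\}^{j/2}\le\Big\{\frac{CJ(a)}{jt}\Big\}^{j/2}\le\Big(\frac C{\sqrt L}\Big)^{j/2}.$$

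For $1\le j\le N$, we average before taking norms. Let $M'$ be an independent copy of $M$, and let $\xi,\xi'$ be independent $N(0,I_n)$ vectors. For any tuple $\mathbf i$ of length $j$, Hölder's inequality gives

$$\|E(1_{\mathcal E}m_{\mathbf i}^{\otimes2})\|^2\le E\prod_r(m_{i_r}^\top m'_{i_r})^2\le\delta_{\mathbf i}^2E(\xi^\top\xi')^{2j}\le\delta_{\mathbf i}^2(6jN)^j.$$

The same lemmas, with $\delta$ in place of $a$, now give $|E(1_{\mathcal E}Y_{q,q'})|\le(C/L)^{j/2}$.

Summing over $(q,q')\ne(0,0)$ shows that the null and alternative expectations of $F$ differ by at most $CL^{-1/4}$. $\square$

### S2. Proof of Theorem 3

Use the notation of (2.4) and (2.5), write $n$ for $n_0$, and take $\Sigma$ diagonal. Then $G=\sum_j\lambda_jz_jz_j^\top$ with independent $z_j\sim N(0,I_n)$.

We first prove a resolvent estimate that holds for every spectrum. Its proof is a discrete form of the method of characteristics; compare von Soosten and Warzel (2019).

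**Lemma 6.** *Let $\eta=\operatorname{Im}\omega>0$, and suppose that*

$$\sum_j\lambda_j^2/|\lambda_j-\omega|^2\le\epsilon n,\qquad|\omega|^2\le\epsilon n\eta^2,$$

*where $\epsilon$ is below a small absolute constant. Put $Q=\{G-\zeta(\omega)I\}^{-1}$ and $u=\eta/|\omega|^2$. Then $n\eta/2\le\operatorname{Im}\zeta(\omega)\le n\eta$. For each $j$ with $\lambda_j>0$, with probability at least $1-C\epsilon$,*

$$\operatorname{Im}\operatorname{tr}Q\le2u,\qquad z_j^\top(\operatorname{Im}Q)z_j\ge\frac{\eta}{5|\lambda_j-\omega|^2}.$$

*Proof.* Discard the zero eigenvalues and put index $j$ last. Let

$$m=-1/\omega,\qquad a_k=(1/\lambda_k+m)^{-1},\qquad v=1/(n\eta)\le\epsilon u.$$

Then $\operatorname{Im}m=u$, $|a_k|\le1/u$, $\operatorname{Im}a_k=-u|a_k|^2$ and $\sum_k|a_k|^2\le\epsilon/(uv)$.

Let $G^{(k)}$ be the sum of the first $k$ terms of $G$. Put $\zeta_k=n\omega+\sum_{l\le k}a_l$ and $R_k=(G^{(k)}-\zeta_kI)^{-1}$. Then $n\eta/2\le\operatorname{Im}\zeta_k\le n\eta$, $\operatorname{tr}R_0=m$, and the last $R_k$ is $Q$.

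Stop when $|\operatorname{tr}R_k-m|>u/8$. Suppose that the process has not stopped by time $k-1$. Abbreviate

$$a=a_k,\quad P=(G^{(k-1)}-\zeta_kI)^{-1},\quad e=z_k^\top Pz_k-m,\quad w=z_k^\top P^2z_k.$$

We have $\|R_{k-1}\|_F^2=\operatorname{Im}\operatorname{tr}R_{k-1}/\operatorname{Im}\zeta_{k-1}\le Cuv$. All the resolvents have operator norm at most $2v$, and $P=R_{k-1}+aPR_{k-1}$. Hence $\|P\|_F^2\le Cuv$. Conditionally on the past,

$$|Ee|\le u/4,\qquad\operatorname{Var}e\le Cuv,\qquad E|ew|\le Cu^2v.$$

By the Sherman–Morrison formula,

$$\operatorname{tr}R_k-\operatorname{tr}R_{k-1}=a(\operatorname{tr}P^2-w)-a^2\operatorname{tr}(P^2R_{k-1})+\Big(aw-\frac{aw}{1+ae}\Big).$$

The first term is a martingale difference with conditional variance at most $C|a|^2uv^3$. The second has modulus at most $C|a|^2uv^2$. For the third, the rank-one resolvent inequality gives $|aw/(1+ae)|\le2v$. Its modulus is thus at most

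$$2|a|^2|ew|+2v\,1\{|ae|>1/2\},$$

whose conditional mean is at most $C|a|^2u^2v$ by Chebyshev's inequality.

Sum over $k$. The inequalities of Doob and Markov show that the process stops with probability at most $C\epsilon$. At the last step, $|e|\le u/2$ except with probability $C\epsilon$. On that event,

$$z_j^\top(\operatorname{Im}Q)z_j=\frac{\operatorname{Im}(m+e)}{|1+\lambda_jm|^2|1+ae|^2}\ge\frac{2\eta}{9|\lambda_j-\omega|^2}.\qquad\square$$

Let $T=H^c$. Write $X_H$ and $X_T$ for $X$ restricted to these columns, padded with zeros when needed, and $G_H$, $G_T$ for their Gram matrices. We have $|H|\le5t$ and $\sum_T\lambda_j^2\le5t\sigma^2$.

Bernstein's inequality on a net gives

$$\Big\|\sum_jc_j(z_jz_j^\top-I)\Big\|_{\rm op}\le C(\sqrt n\,\|c\|_2+n\|c\|_\infty)$$

with probability at least $0.99$. Combine this with the usual lower bound on the smallest singular value of a tall Gaussian matrix. For $L_1$ large, with probability at least $0.9$,

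$$\|G_T-\tau I\|_{\rm op}\le Cn\sigma,\qquad X_T\Sigma X_T^\top\preceq Cn\sigma^2I,\qquad X_H^\top X_H\succeq(n/4)\Sigma_H. \tag{S.12}$$

The last inequality implies

$$X_H\Sigma X_H^\top\preceq4G_H^2/n. \tag{S.13}$$

For $B\succeq0$, the triangle inequality applied to $B^{1/2}(\Sigma+\Delta)B^{1/2}$ gives

$$\|B\|_{\Sigma+\Delta}\le\|B\|_\Sigma+\operatorname{tr}(B\Delta). \tag{S.14}$$

The kernel $d_{ij}^{-2}=\int_0^\infty xe^{-xd_{ij}}dx$ is positive semidefinite, because $e^{-x|\lambda_i-\lambda_j|}$ is. Hence $J_t\ge1$ implies that the part of (2.2) over $T\times T$, or the part over $H\times H$, is at least $1/4$.

#### (a) The part over $T\times T$ is at least $1/4$

Let $\delta_T=\sum_T\delta_j>0$. If $\sigma=0$, then $B_0$ is almost surely the projection onto $\ker\Sigma$, and (2.6) follows from (S.14).

Suppose that $\sigma>0$. For $0\le x\le\sigma$,

$$\sum_j\frac{\lambda_j^2}{(|\lambda_j-x|+\sigma)^2}\ge\frac{5t}4>t.$$

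So $\eta_t(x)\ge\sigma$, and therefore $\delta_T\ge\sigma$.

Put $\gamma=C_1n\sigma$, $A_0=G_T+(\gamma-\tau)I$ and $A=G_H+A_0$. For $C_1$ large, (S.12) gives $\gamma I/2\preceq A_0\preceq3\gamma I/2$. With $K=[X_H,A_0^{1/2}]$, we have $A=KK^\top$ and $K^\top A^{-1}K\preceq I$. It follows that

$$B_0+B_-\succeq I_T,\qquad B_-=(2/\gamma)X_T^\top X_T,$$

where $I_T$ is the coordinate projection onto $T$. By Markov's inequality, $\operatorname{tr}(B_-\Delta)\le\delta_T/2$ with probability at least $1-4/C_1$. On that event,

$$\operatorname{tr}(B_0\Delta)\ge\delta_T/2\ge\sigma/2.$$

We bound the three blocks of $\Sigma^{1/2}B_0\Sigma^{1/2}$ on (S.12).

- The $HH$ block of $B_0$ is $(I+X_H^\top A_0^{-1}X_H)^{-1}$. After weighting by $\Sigma$, it has operator norm at most $6\gamma/n$ and rank at most $n$.
- The weighted $TT$ block has Frobenius norm at most $\|\Sigma_T\|_F+(2/\gamma)\|X_T\Sigma X_T^\top\|_F$.
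- Since $G_HA^{-1}=I-A_0A^{-1}$ has operator norm at most 4, (S.13) bounds the Frobenius norm of the weighted $HT$ block by $(8/\sqrt n)\|X_T\Sigma^{1/2}\|_F$.

Each block therefore has Frobenius norm at most $C\sqrt n\,\sigma$. Also $\|B_-\|_\Sigma\le C\sqrt n\,\sigma$. Applying (S.14) to $B_0+B_-$ and to $B_-$ proves (2.6), with probability at least $1/2$.

#### (b) The part over $H\times H$ is at least $1/4$

From here on, let $\eta_i=\eta_{5t}(\lambda_i)$ and define $d_{ij}$ with these values. This only increases the sum. By (2.3), $\eta_i\le2\lambda_i$ on $H$. Put

$$J'=\sum_{i,j\in H}\frac{\delta_i\delta_j}{d_{ij}^2}\,\frac{\lambda_j}{\lambda_i}.$$

Symmetrizing in $i,j$ and using $d_{ij}\le3(\lambda_i+\lambda_j)$ gives

$$J'\ge1/4,\qquad\Big(\sum_{i\in H}\delta_i/\lambda_i\Big)^2\le CJ'. \tag{S.15}$$

*Signal.* Lemma 6 applies to every $\omega_i$ with $\epsilon=10/L_1$, and $|\lambda_j-\omega_i|\le d_{ij}$. Apply Markov's inequality to the part of $J'$ carried by the pairs $(i,j)$ for which its conclusion fails. We obtain

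$$\sum_j\delta_j(B_1)_{jj}\ge J'/10 \tag{S.16}$$

with probability at least $1-C/L_1$.

Changing the signs of columns of $X$ preserves its law, as well as $G$, (S.12) and (S.16). Given the columns up to sign, $\operatorname{tr}(B_1\Delta)$ is a positive semidefinite quadratic form in independent signs. Its mean is the left side of (S.16), and its second moment is at most three times the squared mean. By the Paley–Zygmund inequality, (S.12) and $\operatorname{tr}(B_1\Delta)\ge J'/20$ hold together with probability at least $1/24$.

*Noise.* Write $B_1=X^\top gX$, where $g\succeq0$ is a function of $G$. By (S.12) and (S.13),

$$X\Sigma X^\top\preceq CW,\qquad W=(G-\tau I)^2/n+n\sigma^2I.$$

Hence $\|B_1\|_\Sigma\le C\|gW\|_F$. Let $\zeta_i=\zeta(\omega_i)$. Then

$$\zeta_i-\tau=n\omega_i+\sum_{j\in T}\frac{\lambda_j^2}{\omega_i-\lambda_j}+\omega_i\sum_{j\in H}\frac{\lambda_j}{\omega_i-\lambda_j},$$

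so Cauchy–Schwarz gives $|\zeta_i-\tau|\le Cn\lambda_i$. Therefore $W\operatorname{Im}Q_i\preceq C(\eta_iI+n\lambda_i^2\operatorname{Im}Q_i)$, and

$$0\preceq gW\preceq C\sum_{i\in H}\frac{\delta_i}{\lambda_i}I+Cn\sum_{i\in H}\frac{\delta_i\lambda_i\chi_i}{\eta_i}\operatorname{Im}Q_i. \tag{S.17}$$

When $\chi_i=1$, we have $\|Q_i\|_F^2\le4/(n\lambda_i^2)$. Moreover,

$$\zeta_i-\bar\zeta_j=(\omega_i-\bar\omega_j)\Big\{n-\sum_l\frac{\lambda_l^2}{(\omega_i-\lambda_l)(\bar\omega_j-\lambda_l)}\Big\},$$

so $|x-\zeta_i|+|x-\zeta_j|\ge nd_{ij}/3$ for real $x$. When $\chi_i=\chi_j=1$, it follows that

$$\operatorname{tr}(\operatorname{Im}Q_i\operatorname{Im}Q_j)\le\frac{C\eta_i\eta_j}{d_{ij}^2}(\|Q_i\|_F^2+\|Q_j\|_F^2)\le\frac{C\eta_i\eta_j}{nd_{ij}^2}(\lambda_i^{-2}+\lambda_j^{-2}).$$

With (S.15) and (S.17), this gives $\|B_1\|_\Sigma^2\le CnJ'\le CnJ'^2$. Now (S.14) proves (2.6). $\square$

### S3. Proofs of Theorem 1 and the corollaries

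*Proof of Theorem 1.* Averaging a test over a uniformly random rotation preserves both requirements in the definition of $n^*$. The averaged test is a function of the Gram matrix. Choose an integer $L$ for which the bound in Theorem 2 is below $1-2\theta$. Then no suitable test exists when $2Ln<n^\circ$, so $n^*\ge n^\circ/(2L)$.

For the upper bound, take $t=n^\circ$. Choose integers $R$ and $k$ with $(47/48)^R\le\theta$ and $R2^{-k}\le\theta$. In each of $R$ independent rounds, compute $B$ from a new pilot sample. Then compute $k$ copies of $\operatorname{tr}\{B(S_2-S_1)\}$, each from $n_1$ new observations per population. Reject if all $k$ copies are positive in some round.

Under $H_0$, the copies are conditionally independent and symmetric, so the level is at most $R2^{-k}$. Under the alternative, each copy has conditional mean $\operatorname{tr}(B\Delta)$ and conditional variance $2(\|B\|_\Sigma^2+\|B\|_{\Sigma+\Delta}^2)/n_1$. Take $n_1$ to be a large multiple of $kt$. By Theorem 3 and Chebyshev's inequality, each round leads to rejection with probability at least $1/48$. By equivariance, this holds for every orientation. The test uses at most $C_\theta t$ observations from each population. $\square$

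*Proof of Corollary 1.* For $t\le\operatorname{tr}\Sigma^2/(4\lambda_1^2)$, put $b=(\operatorname{tr}\Sigma^2/t)^{1/2}\ge2\lambda_1$. Then $b/2\le\eta_t(\lambda_i)\le b$, so

$$\frac{4t}{25n_{\rm tr}}\le J_t\le\frac t{n_{\rm tr}}.$$

The assumption allows all $t\le\lceil7n_{\rm tr}\rceil$. Hence $n_{\rm tr}\le n^\circ\le7n_{\rm tr}+1$. $\square$

*Proof of Corollary 2.* Here $J_t=h^2/\{4\eta_t(\lambda_i)^2\}$. So $J_t\ge1$ exactly when $t\ge\sum_j\lambda_j^2/(|\lambda_j-\lambda_i|+h/2)^2$. $\square$

*Proof of Corollary 3.* At $x=1$, the sum in (2.1) is at most $4k+p/\eta^2$. For $t\ge8k$ this gives $\eta_t(1)^2\le2p/t$. The unit eigenvalues alone then give $J_t\ge h^2pt/32$. $\square$
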